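# An Exact Logarithmic Speed Limit for Randomized Sharpness-Aware Training on Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Sharpness-Aware Training (RST) takes a sharpness-aware (SAM) step in a fraction $p$ of the iterations and a gradient step in the rest. Its known convergence rate is never better than that of gradient descent. We determine how far this rate can be improved for full-batch training without momentum, under the original restriction $\alpha_t\le1/\beta$ on learning rates for $\beta$-smooth losses. On quadratics with condition number $\kappa$ and unrestricted dimension, we find the optimal worst-case exponent exactly, for every $\kappa$ and $p$. It is $\frac2\pi\log(1+p\kappa)+O(1)$ times the exponent of gradient descent. The lower bound covers adaptive schedules and radii, the general framework G-RST, multi-step ascent and exact inner maximization. A constant probability $p<1$ with explicit random radii attains this exponent almost surely. With a safeguard, it does so asymptotically on every smooth Polyak–Łojasiewicz loss with a uniformly continuous Hessian. In expectation, however, independent trials with $p=1/2$ and predefined unnormalized radii gain less than a factor $2.32$ in the worst case.

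## 1 Introduction

Sharpness-Aware Minimization (SAM) [2] often improves the generalization of deep networks, at the price of a second forward-backward propagation per iteration. Zhao, Zhang and Hu [1] reduce this price with RST, in which a Bernoulli trial with probability $p_t$ decides whether iteration $t$ uses SAM. Their general framework, G-RST, also rescales the correction that SAM makes to the gradient.

Consider a $\beta$-smooth loss that satisfies the Polyak–Łojasiewicz (PL) condition with constant $\mu$, and let $\kappa=\beta/\mu$. For learning rates $\alpha_t\le1/\beta$ and perturbations $\rho_t\nabla L$, Theorem 2 of [1] gives the contraction factor
$$1-\alpha_t\mu\,(1-p_t\rho_t^2\beta^2).$$
This guarantee is best when no SAM step is taken. Other global linear rates for SAM also need order $\kappa\log(1/\delta)$ iterations or more to reach relative accuracy $\delta$ [3, 4, 5, 6]. To our knowledge, the best lower bound on quadratics that allows arbitrary radii is the general $\sqrt\kappa\log(1/\delta)$ bound for first-order methods [10]. This leaves open how much optimization progress the extra propagations can buy.

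We show that on quadratics the right order is $(\kappa/\log\kappa)\log(1/\delta)$. All our results concern full-batch training without momentum and with $\alpha_t\le1/\beta$. The contributions are as follows.

1. We prove a lower bound for every run of RST or G-RST on one quadratic of dimension $2T+1$, where $T$ is the horizon. The schedule and the radii may be chosen with full knowledge of the loss.
2. We construct a distribution of radii that matches this bound, which gives the exact worst-case exponent on quadratics for every fraction $p$. For $p<1$, a safeguarded version attains the same exponent almost surely on smooth PL losses with a uniformly continuous Hessian.
3. We show that a guarantee in expectation can improve on gradient descent by only a constant factor if the trials are independent, $p_t\le p<1$, and the unnormalized radii are predefined.
4. On convex quadratics, we show that $N<T$ SAM steps improve the $1/T$ term in Theorem 1 of [1] by a factor of order $\log(N+2)$, and by no more.

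### 1.1 Other Related Works

Oikonomou and Loizou [6] note that their SAM rates are sharpest at radius zero. Arata [7] shows, under a curvature condition, that SAM has a better loss bound than SGD during a middle phase of training. With a fixed normalized radius, SAM need not converge [8], and on quadratics it approaches a two-cycle [9]. These works do not determine the best rate over all radius schedules.

Unbounded learning rates reach the $\sqrt\kappa$ rate on quadratics, through Chebyshev steps [11] or random arcsine steps [12]. The work closest to ours in method is that of Altschuler and Parrilo [13], who extend random steps to separable losses. From this line of work we take the ideas of equalizing the expected logarithmic contraction and of using a distribution over curvatures for the lower bound. Here the learning rate is bounded and only a fraction of the steps have a free parameter, which leads to a different extremal problem and a different rate.

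Our logarithm has the same origin as the factor $\log n$ in the Markov inequality of Nevai and Totik [14] for the weight $e^{-|x|}$. We use classical tools: harmonic measure and balayage [15], Gaussian quadrature, and a construction of Bernstein–Szegő type [16].

For general smooth PL losses, Yue, Fang and Lin [17] prove a first-order lower bound of order $\kappa\log(1/\delta)$. Our result for non-quadratic losses is asymptotic for each fixed loss, so the two are compatible.

## 2 Method

### 2.1 Overview of Randomized Sharpness-Aware Training

Write $g_t=\nabla L(\theta_t)$ and $\Delta_t=L(\theta_t)-L_*$, where $L_*=\min L$. The loss is $\beta$-smooth if $\nabla L$ is $\beta$-Lipschitz, and $\mu$-PL if $\frac12\|\nabla L\|^2\ge\mu(L-L_*)$. We assume $\kappa=\beta/\mu>1$. Let $\mathcal Q_{\mu,\beta}$ be the class of quadratics, in any finite dimension, with Hessian eigenvalues in $[\mu,\beta]$.

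A *run* is any sequence satisfying
$$\theta_{t+1}=\theta_t-\alpha_t\Big[g_t+X_tc_t\big(\nabla L(\theta_t+\epsilon_t)-g_t\big)\Big],\tag{1}$$
where $0\le\alpha_t\le1/\beta$, $X_t\in\{0,1\}$ and $c_t\ge0$. Each perturbation $\epsilon_t$ is of one of two kinds.

- It is obtained from $\epsilon=0$ by finitely many ascent steps $\epsilon\leftarrow\tau(\epsilon+\rho\nabla L(\theta_t+\epsilon))$, each with its own $\tau,\rho\ge0$.
- It is an exact maximizer of $L(\theta_t+\epsilon)$ over a Euclidean ball centered at $0$.

RST is the case $c_t=1$ and $\epsilon_t=\rho_tg_t$. We call $\rho_t$ the *unnormalized radius*, and the usual normalization is $\rho_t=\rho/\|g_t\|$. G-RST allows a general $c_t$. Unless stated otherwise, we place no restriction on how these quantities are chosen. The number of SAM steps before time $T$ is $N_T=\sum_{t<T}X_t$.

### 2.2 Understanding RST from Weighted Polynomials

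Take $\beta=1$ and $\alpha_t=1$. On a quadratic, an RST step multiplies the component of curvature $\lambda$ by
$$1-\lambda-X_t\rho_t\lambda^2=e^{-x(z)}(1-X_t\rho_tz),\tag{2}$$
where
$$z=\frac{\lambda^2}{1-\lambda},\qquad x(z)=2\operatorname{arsinh}\frac{\sqrt z}{2}=-\log(1-\lambda).$$
After $T$ iterations, the multiplier is the fixed weight $e^{-Tx(z)}$ times a polynomial in $z$ of degree at most $N_T$. Each SAM step places one root. A small root helps the flat directions but amplifies the sharp ones, and the weight must absorb this amplification.

The curvatures $\lambda\in[1/\kappa,1)$ correspond to $z\in[a,\infty)$, where
$$a=\bar\kappa^{-2},\qquad\bar\kappa=\sqrt{\kappa(\kappa-1)}.$$
For $b>a$, define two probability measures on $[a,b]$,
$$\omega_b(dz)=\frac{dz}{\pi\sqrt{(z-a)(b-z)}},\qquad\sigma_b(dz)=\frac{\sqrt{ab}}{z}\,\omega_b(dz),$$
and two constants,
$$u(b)=\int x\,d\sigma_b,\qquad v(b)=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.$$
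Averaged over $\sigma_b$, an iteration makes logarithmic progress $u(b)$, and we will see that a SAM step adds at most $v(b)$. This motivates the exponent
$$r(\kappa,p)=\inf_{b>a}\,\big[u(b)+p\,v(b)\big],\qquad0<p\le1.\tag{3}$$
For comparison, gradient descent with learning rate $1/\beta$ has exponent $x(a)=-\log(1-1/\kappa)\approx1/\kappa$.

**Proposition 1.** *For all $\kappa>1$ and $0<p\le1$,*
$$\frac{2}{\pi\bar\kappa}\log(\pi p\bar\kappa)\le r(\kappa,p)\le\frac{2}{\pi\bar\kappa}\big(3+\log(1+\pi p\bar\kappa)\big).$$
*In particular, $r(\kappa,p)=\frac{2}{\pi\kappa}\big(\log(1+p\kappa)+O(1)\big)$, uniformly in $\kappa\ge2$ and $p$.*

### 2.3 RST with Random Radii

Fix $0<p<1$. Let $W=4\sin^2\Theta$, with $\Theta$ uniform on $[0,\pi/2]$. Define $b=b_p$ by
$$\mathbb E\sqrt{\frac{a+W}{b+W}}=1-p.\tag{4}$$
The left side decreases continuously and strictly from $1$ to $0$ as $b$ goes from $a$ to $\infty$, so $b_p$ exists and is unique. With this $b$, put
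$$\nu(dz)=\left(\mathbb E\,\frac{\sqrt{(a+W)(b+W)}}{z+W}-(1-p)\right)\omega_b(dz).\tag{5}$$
Lemma 3 in the Appendix shows that $\nu/p$ is a probability measure and that $b_p$ attains the infimum in (3). We draw the inverse radii from $\nu/p$.

> **Algorithm 1: RST with random radii**
>
> **Input:** loss $L$, constants $\mu<\beta$, probability $p\in(0,1)$, initial weights $\theta$.
>
> For stages $k=1,2,\dots$:
>
> 1. While $\|\nabla L(\theta)\|>\beta/k^2$, set $\theta\leftarrow\theta-\nabla L(\theta)/\beta$.
> 2. For $j=1,2,\dots$:
>    - Draw $X\sim\mathrm{Bernoulli}(p)$ and $Z\sim\nu/p$ independently.
>    - Set $\theta\leftarrow\theta-\frac1\beta\nabla L\big(\theta+\frac{X}{\beta Z}\nabla L(\theta)\big)$.
>    - If $\|\nabla L(\theta)\|>\beta/(kj)$, go to the next stage.

Each update of $\theta$ counts as one iteration. The stages are a safeguard for non-quadratic losses. Their tests use a gradient that the next iteration needs anyway, so they cost no extra propagation.

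### 2.4 Convergence Analysis

We state the lower bound first. All proofs are in the Appendix.

**Theorem 1.** *For every $b>a$ and $T\ge1$, there are $L\in\mathcal Q_{\mu,\beta}$ on $\mathbb R^{2T+1}$ and $\theta_0$ with $\Delta_0>0$ such that every run satisfies*
$$\Delta_t\ge\Delta_0\exp\big(-2u(b)\,t-2v(b)\,N_t\big)\qquad\text{for all }t\le T.$$
*In particular, for $0<p<1$ and $b=b_p$, every random run with $\mathbb EN_T\le pT$ satisfies $\mathbb E\Delta_T\ge e^{-2r(\kappa,p)T}\Delta_0$.*

Learning rates up to $A/\beta$, with $1\le A<\kappa$, are covered by applying the theorem with $\beta/A$ in place of $\beta$.

**Theorem 2.** *Let $L:\mathbb R^d\to\mathbb R$ be $\beta$-smooth and $\mu$-PL, with a uniformly continuous Hessian, and let $0<p<1$. From every initial point, Algorithm 1 almost surely satisfies*
$$\frac{N_T}{T}\to p\qquad\text{and}\qquad\limsup_{T\to\infty}\frac1T\log\Delta_T\le-2r(\kappa,p).$$

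Let $\mathcal E_T(\kappa,p)$ be the infimum, over all rules that produce runs with $N_T\le pT$, of the worst-case ratio $\Delta_T/\Delta_0$ over $\mathcal Q_{\mu,\beta}$ and initial points.

**Corollary 1.** *For all $\kappa>1$ and $0<p\le1$,*
$$\mathcal E_T(\kappa,p)\ge e^{-2r(\kappa,p)T}\quad\text{for every }T,\qquad\lim_{T\to\infty}\frac1T\log\mathcal E_T(\kappa,p)=-2r(\kappa,p).$$
*The limit is attained by RST with deterministic predefined $X_t$ and $\rho_t$.*

Thus adaptivity, the coefficient of G-RST and exact inner maximization add nothing to the optimal exponent. We next count all $T+N_T$ propagations.

**Corollary 2.** *Let $n(\kappa,\delta)$ be the least $T+N$ for which some rule with $T$ iterations and at most $N$ SAM steps guarantees $\Delta_T\le\delta\Delta_0$ on $\mathcal Q_{\mu,\beta}$. The lower and upper limits of $n(\kappa,\delta)/\log(1/\delta)$ as $\delta\to0$ are both*
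$$\Big(\frac\pi4+o(1)\Big)\frac{\kappa}{\log\kappa}\qquad\text{as }\kappa\to\infty.$$
*A fraction $p=1/\log\kappa$ of SAM steps suffices.*

The corresponding value for gradient descent is $(\frac12+o(1))\kappa$. On ill-conditioned quadratics, well-chosen SAM steps therefore save more propagations than they cost.

## 3 Study of the Scheduling Function

### 3.1 Bernoulli Schedules in Expectation

Theorem 2 of [1] bounds the expected loss, whereas our Theorem 2 holds almost surely. The distinction matters, because the expected loss is sensitive to rare outcomes of the trials.

**Theorem 3.** *Let $0<p<1$, and put*
$$q=\frac{\pi}{2(\pi-\arccos\sqrt p)},\qquad C(p)=\frac{\Gamma(q-\frac12)}{\sqrt\pi\,\Gamma(q)}.$$
*For every $T\ge1$ there are $L\in\mathcal Q_{\mu,\beta}$ on $\mathbb R^{2T+1}$ and $\theta_0$ with $\Delta_0>0$ such that the following holds. Suppose the $X_t$ are independent Bernoulli variables with means $p_t\le p$, that $\epsilon_t=\rho_tg_t$, and that $\alpha_t,c_t,\rho_t$ are deterministic. Then the run satisfies*
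$$\mathbb E\Delta_T\ge(1-1/\kappa)^{2C(p)T}\Delta_0.$$

The constant does not depend on $\kappa$, and $C(p)\to1$ as $p\to0$. At the value $p=1/2$ used in the main G-RST experiments of [1],
$$C(1/2)=\frac{\Gamma(1/6)}{\sqrt\pi\,\Gamma(2/3)}<2.32.$$
We do not claim that $C(p)$ is optimal.

### 3.2 Schedules with a Fixed Budget

For $\alpha_t=1/\beta$, Theorem 1 of [1] bounds the smallest squared gradient norm by $2\beta\Delta_0/T$ plus a term that depends on the radius. On convex quadratics we obtain the optimal order at every horizon, without a PL constant.

**Theorem 4.** *Let $0\le N<T$ be integers.*

*(a) There are $N$ explicit unnormalized radii such that RST with $\alpha_t=1/\beta$, using them at any $N$ of its $T$ iterations and taking gradient steps otherwise, satisfies*
$$\|g_T\|^2\le\frac{\pi\beta\Delta_0}{T\log(4N+3)}$$
*on every $\beta$-smooth convex quadratic that is bounded below.*

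*(b) There are such a quadratic and an initial point with $\Delta_0>0$ for which every run with $N_T\le N$ satisfies*
$$\min_{t\le T}\|g_t\|^2\ge\frac{\beta\Delta_0}{23\,T\log(4N+3)}.$$

Part (a) does not extend to all smooth convex losses, as the standard Huber example [19] shows. Let $L(\theta)=\theta^2/2$ for $|\theta|\le1$ and $L(\theta)=|\theta|-1/2$ otherwise, and start at $\theta_0=T+1$. While $\theta_t\ge1$, every perturbation is nonnegative and leaves the gradient equal to $1$. Each step then moves by at most $1$, so every run has $|g_t|^2=\Delta_0/(T+\frac12)$ for all $t\le T$.

### 3.3 Summary

For worst-case quadratics with large $\kappa$, the results give the following picture.

- The speedup can be unbounded exactly when $p\kappa$ is unbounded.
- Few SAM steps are needed. The fraction $p=\kappa^{-1/2}$ gives asymptotically half of the largest possible speedup.
- A constant scheduling probability attains the optimal exponent almost surely. With independent trials and predefined unnormalized radii, an unbounded speedup in expectation requires some $p_t$ to approach $1$.

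## 4 Conclusion

With learning rates at most $1/\beta$, the optimal worst-case exponent of full-batch RST on quadratics is $r(\kappa,p)$. The rate in [1] can therefore be improved on this class by a logarithmic factor and no further. The results concern the training loss and make no claim about test error. The corresponding limits with momentum or mini-batch noise remain open.

## Appendix A. Proof of Theorems 1 & 2

Throughout the appendices we take $\beta=1$. The general case follows by replacing $L,\alpha_t,\rho_t$ with $L/\beta,\beta\alpha_t,\beta\rho_t$. The variables $\lambda$ and $z$ are always related as in (2).

### A.1 Two Lemmas

The first lemma reduces every step of (1) to the form (2).

**Lemma 1.** *Let $L(\theta)=\frac12\sum_i\lambda_i\theta_i^2$ with $0<\lambda_i<1$. For every run and every $t$ there is $s_t\in\mathbb R$, with $s_t=0$ if $X_t=0$, such that*
$$|\theta_{t+1,i}|\ge|1-\lambda_i-s_t\lambda_i^2|\,|\theta_{t,i}|\qquad\text{for all }i.$$

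*Proof.* If $X_t=0$, use $1-\alpha_t\lambda_i\ge1-\lambda_i>0$. Suppose $X_t=1$. Only the indices in $I=\{i:\theta_{t,i}\ne0\}$ matter, and we may assume that $I$ is nonempty.

We first show that $\epsilon_{t,i}=R(\lambda_i)\lambda_i\theta_{t,i}$ on $I$, with $R$ nondecreasing on these eigenvalues. An ascent step replaces $R$ by $\tau(R+\rho(1+\lambda R))$. Starting from $R=0$, this produces a polynomial with nonnegative coefficients.

For an exact maximizer over a ball of positive radius, a Lagrange multiplier $\Lambda$ satisfies $(\Lambda-\lambda_i)\epsilon_{t,i}=\lambda_i\theta_{t,i}$. Also $\epsilon_{t,i}\theta_{t,i}\ge0$, since otherwise flipping the sign of $\epsilon_{t,i}$ would increase the loss. Hence $\Lambda>\lambda_i$ on $I$, and $R(\lambda)=1/(\Lambda-\lambda)$ works. For radius zero, take $R=0$.

Coordinate $i\in I$ is therefore multiplied by $\lambda_i^2(D_i-S_i)$, where
$$D_i=\frac{1-\lambda_i}{\lambda_i^2},\qquad S_i=\alpha_tc_tR(\lambda_i)-\frac{1-\alpha_t}{\lambda_i}.$$
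As a function of $\lambda_i$, $D_i$ is decreasing and $S_i$ is nondecreasing. Thus $\min(D_i,S_i)\le\max(D_j,S_j)$ for all $i,j\in I$. The number $s_t=\max_{i\in I}\min(D_i,S_i)$ then lies between $D_j$ and $S_j$ for every $j\in I$. This gives $|D_j-S_j|\ge|D_j-s_t|$, which is the claim. ∎

The second lemma collects classical facts on the harmonic measure of an interval. Fix $b>a$. For $w\ge0$, put
$$\varphi_w=\sqrt{\frac{a+w}{b+w}},\qquad\eta_w=\frac{1-\varphi_w}{1+\varphi_w},\qquad h_w(dz)=\frac{\sqrt{(a+w)(b+w)}}{z+w}\,\omega_b(dz).$$

**Lemma 2.** *Each $h_w$ is a probability measure. For real $\zeta\ne-w$,*
$$\int\log|\zeta-z|\,h_w(dz)=\log|\zeta+w|+\log\eta_w+G_w(\zeta),$$
$$\int\log|\zeta-z|\,\omega_b(dz)=\log\frac{b-a}4+G_\infty(\zeta),$$
*where $G_w$ and $G_\infty$ are nonnegative and vanish on $[a,b]$. Moreover, $G_w(\zeta)\le\varphi_wG_\infty(\zeta)$ for $\zeta>b$.*

*Proof.* Let $m=(b-a)/4$, $J(\xi)=\frac{a+b}2-m(\xi+\xi^{-1})$ and $\eta=\eta_w$. For uniform $\vartheta$, the point $z=J(e^{i\vartheta})$ has law $\omega_b$, and
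$$z-J(\xi)=\frac m\xi(1-\xi e^{i\vartheta})(1-\xi e^{-i\vartheta}).\tag{6}$$
In particular, $a-J(\eta)=m(1-\eta)^2/\eta$ and $b-J(\eta)=m(1+\eta)^2/\eta$. Their ratio is $\varphi_w^2$, so $J(\eta)=-w$. By (6), the density of $h_w$ with respect to $\omega_b$ is the Poisson kernel $(1-\eta^2)/|1-\eta e^{i\vartheta}|^2$. Hence $h_w$ has mass one.

Write $\zeta=J(\xi)$ with $0<|\xi|\le1$. Applying the Poisson formula to the two factors in (6) gives
$$\int\log|\zeta-z|\,dh_w=\log\frac m{|\xi|}+2\log|1-\xi\eta|,\qquad\int\log|\zeta-z|\,d\omega_b=\log\frac m{|\xi|}.$$
Since $\zeta+w=m(\xi-\eta)(1-\xi\eta)/(\xi\eta)$, the stated identities hold with
$$G_w=\log\left|\frac{1-\xi\eta}{\xi-\eta}\right|,\qquad G_\infty=-\log|\xi|.$$
Both are nonnegative. Both vanish when $|\xi|=1$, which is the case $\zeta\in[a,b]$.

If $\zeta>b$, then $\xi=-(1-y)/(1+y)$ for some $y\in(0,1)$. Substitution gives $G_w=2\operatorname{artanh}(\varphi_wy)$ and $G_\infty=2\operatorname{artanh}y$. The last claim follows from the convexity of $\operatorname{artanh}$ on $[0,1)$. ∎

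We have $h_0=\sigma_b$ and $\log\eta_0=-v(b)$. Taking $w=0$ and $\zeta=1/s$ yields
$$\int\log|1-sz|\,\sigma_b(dz)\ge-v(b)\qquad\text{for all }s\in\mathbb R,\tag{7}$$
where the case $s=0$ is trivial. Equality holds when $1/s\in[a,b]$.

### A.2 Proof of Theorem 1

Regard $\sigma_b$ as a distribution of $\lambda\in[1/\kappa,1)$. It has infinite support. By Gaussian quadrature [16, §§3.3–3.4], there are $2T+1$ nodes $\lambda_i\in(1/\kappa,1)$ and weights $w_i>0$ that integrate all polynomials in $\lambda$ of degree at most $4T+1$ exactly. Set
$$L(\theta)=\tfrac12\sum_i\lambda_i\theta_i^2,\qquad\theta_{0,i}=\sqrt{2w_i/\lambda_i},\tag{8}$$
so that $\Delta_0=1$.

Fix a run and $t\le T$. With $s_j$ from Lemma 1, let $P(\lambda)=\prod_{j<t}(1-\lambda-s_j\lambda^2)$. Since $P^2$ has degree at most $4T$, quadrature and Jensen's inequality give
$$\Delta_t\ge\sum_iw_iP(\lambda_i)^2=\int P^2\,d\sigma_b\ge\exp\Big(2\int\log|P|\,d\sigma_b\Big).$$
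At most $N_t$ of the $s_j$ are nonzero. By (2) and (7), the last integral is at least $-u(b)t-v(b)N_t$. This proves the first claim. The second follows from Jensen's inequality and the identity $r(\kappa,p)=u(b_p)+pv(b_p)$, which is proved next. ∎

### A.3 The Optimal Distribution of Radii

In this subsection and the next, $0<p<1$ and $r=r(\kappa,p)$. Note that $r\ge x(a)>0$.

**Lemma 3.** *The measure $\nu$ is nonnegative and has mass $p$. The point $b_p$ attains the infimum in (3), and*
$$F(\zeta):=\int\log\Big|1-\frac\zeta z\Big|\,\nu(dz)-x(\zeta)\le-r\qquad\text{for all }\zeta\ge a.$$

*Proof.* Let $b=b_p$. By (5), $\nu=\mathbb Eh_W-(1-p)\omega_b$, which has mass $p$. Its density with respect to $\omega_b$ is decreasing in $z$ and vanishes at $z=b$ by (4). Hence $\nu\ge0$.

For $\zeta>0$ and $x=x(\zeta)$,
$$\zeta+W=2\cosh x-2\cos2\Theta=e^{x}\,|1-e^{-x+2i\Theta}|^2.$$
The mean value property gives $\mathbb E\log(\zeta+W)=x(\zeta)$. By Lemma 2, there is therefore a constant $F_0$ such that
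$$F(\zeta)=F_0+\mathbb EG_W(\zeta)-(1-p)G_\infty(\zeta)\qquad(\zeta\ge a).$$
Thus $F=F_0$ on $[a,b]$. For $\zeta>b$, Lemma 2 and (4) give $\mathbb EG_W\le(1-p)G_\infty$, so $F\le F_0$.

Now integrate $F$ against $\sigma_{b'}$ for any $b'>a$. The logarithm is bounded above on the supports, so we may exchange the integrals. By (7),
$$F_0\ge\int F\,d\sigma_{b'}\ge-u(b')-p\,v(b').$$
Both inequalities are equalities when $b'=b$. Hence $b$ attains the infimum and $F_0=-r$. ∎

Let $(X_t,Z_t)_{t\ge0}$ be independent pairs drawn as in Algorithm 1, and define
$$f_t(\lambda)=1-\lambda-X_t\lambda^2/Z_t,\qquad M_{t,n}=\max_{1/\kappa\le\lambda\le1}\ \prod_{j=t}^{t+n-1}|f_j(\lambda)|.$$
With $K=2+1/a$, we have $M_{t,n}\le K^n$.

**Lemma 4.** *Almost surely, $\limsup_n\frac1n\log M_{0,n}\le-r$. For every $r'<r$ there are $n$ and $\delta>0$ with $\mathbb E\log(M_{0,n}+\delta)\le-nr'$.*

*Proof.* For $\lambda<1$, (2) and Lemma 3 give $\mathbb E\log|f_0(\lambda)|=F(z)\le-r$. At $\lambda=1$ the expectation is $-\infty$, because $p<1$.

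Fix $r'<r$. The truncation $\max\{\log|f_t(\lambda)|,-A\}$ is bounded and Lipschitz in $\lambda$, with deterministic constants. Its mean is continuous in $\lambda$ and decreases to $\mathbb E\log|f_0(\lambda)|$ as $A\to\infty$. By compactness, one value of $A$ makes this mean smaller than $-r'$ on all of $[1/\kappa,1]$. The strong law of large numbers on finite nets, together with the Lipschitz bound, gives $\limsup_n\frac1n\log M_{0,n}\le-r'$ almost surely. Letting $r'\uparrow r$ proves the first claim.

Since $\frac1n\log M_{0,n}\le\log K$, the reverse Fatou lemma gives an $n$ with $\mathbb E\log M_{0,n}<-nr'$. Monotone convergence then gives $\delta$. ∎

### A.4 Proof of Theorem 2

Attach the pair $(X_t,Z_t)$ to iteration $t$, and ignore it if that iteration belongs to line 1 of Algorithm 1. Call the iterations of line 2 *active*. By smoothness and $Z_t\ge a$, an active iteration multiplies the gradient norm by at most $K$. The same holds for the distance to any minimizer.

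**Step 1: linearization.** We claim that for all $n$ and $\delta>0$ there is $g_*>0$ with the following property. If $\|g_t\|\le g_*$ and iterations $t,\dots,t+n-1$ are active, then
$$\|g_{t+n}\|\le(M_{t,n}+\delta)\|g_t\|.\tag{9}$$

The PL condition implies the error bound $\operatorname{dist}(\theta,\arg\min L)\le\|\nabla L(\theta)\|/\mu$ [18, Theorem 2 and its proof]. Choose a minimizer $\theta_*$ such that $e=\theta_t-\theta_*$ satisfies $\|e\|\le\kappa\|g_t\|$, and let $H=\nabla^2L(\theta_*)$. Expanding the PL inequality along an eigenvector of $H$ gives $\lambda^2\ge\mu\lambda$. So the spectrum of $H$ lies in $\{0\}\cup[1/\kappa,1]$.

Uniform continuity of the Hessian gives $\nabla L(\theta_*+y)=Hy+o(\|y\|)$, uniformly in $\theta_*$. Let $P=\prod_{j=t}^{t+n-1}f_j$. Induction over the $n$ steps gives $\theta_{t+n}-\theta_*=P(H)e+o(\|e\|)$, uniformly in $\theta_*$ and in the draws. Hence
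$$g_{t+n}=P(H)He+o(\|g_t\|),\qquad He=g_t+o(\|g_t\|).$$
Since $He$ lies in the range of $H$, we have $\|P(H)He\|\le M_{t,n}\|He\|$. Together with $M_{t,n}\le K^n$, this proves (9).

**Step 2: some stage never ends.** Take $n,\delta$ from Lemma 4 with $r'=r/2$, and take $g_*$ from Step 1. Line 1 always terminates, because a gradient step multiplies $\Delta_t$ by at most $1-1/\kappa$ and $\|g_t\|^2\le2\Delta_t$.

Suppose stage $k$ is reached, and let $\tau$ be the stopping time at which its active iterations begin. Put
$$Y=\sup_{m\ge0}\ (m+1)\,nK^n\prod_{i=0}^{m-1}(M_{\tau+in,n}+\delta).$$
The pairs from time $\tau$ onward are independent of the past, so the conditional law of $Y$ does not depend on $k$. By the strong law, the product decays exponentially, and $Y<\infty$ almost surely.

Assume $1/k\le g_*$ and $Y\le k$. Each active iteration of this stage starts with gradient norm at most $1/k$, so (9) applies to its completed blocks. If its $j$-th active iteration is performed and $mn<j\le(m+1)n$, then
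$$\|g_{\tau+j}\|\le\frac{K^n}{k^2}\prod_{i=0}^{m-1}(M_{\tau+in,n}+\delta)\le\frac{Y}{k^2j}\le\frac1{kj}.$$
So the stage never ends. The probability that every stage ends is therefore at most $\mathbb P(Y>k)$ for all large $k$, and hence is zero.

**Step 3: the rate.** In the final stage, all iterations are eventually active and $g_t\to0$. In particular, $N_T/T\to p$.

Fix any rational $r'<r$, with its own $n,\delta,g_*$. Inequality (9) holds at $t=in$ for all large $i$. The strong law for the independent variables $\log(M_{in,n}+\delta)$, together with the bound $K^n$ inside a block, gives $\limsup_T\frac1T\log\|g_T\|\le-r'$ almost surely. Let $r'\uparrow r$ and use $\Delta_T\le\|g_T\|^2/(2\mu)$. ∎

## Appendix B. Proof of Proposition 1 and Corollaries 1 & 2

### B.1 Proof of Proposition 1

**Upper bound.** Let $B=\sqrt{b/a}$. Use $x(z)\le\sqrt z$, and substitute $z=a\cos^2\vartheta+b\sin^2\vartheta$ and $y=\tan\vartheta$. This gives
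$$u(b)\le\frac{2\sqrt a}\pi\int_0^\infty\frac{dy}{\sqrt{(1+y^2)(B^{-2}+y^2)}}.$$
On $[0,1/B]$, $[1/B,1]$ and $[1,\infty)$, the integrand is at most $B$, $1/y$ and $1/y^2$ respectively. Therefore
$$u(b)\le\frac{2}{\pi\bar\kappa}(2+\log B),\qquad v(b)=\log\frac{B+1}{B-1}\le\frac2{B-1}.\tag{10}$$
Taking $B=1+\pi p\bar\kappa$ proves the upper bound.

**Lower bound.** Let $p<1$ and $b=b_p$. By (4),
$$1-p\ge\frac2\pi\int_0^{\pi/2}\frac{2\sin\vartheta\,d\vartheta}{\sqrt{b+4\sin^2\vartheta}}=\frac2\pi\arctan\frac2{\sqrt b}.$$
Thus $2/\sqrt b\le\cot(\pi p/2)$, and
$$\operatorname{arsinh}\frac2{\sqrt b}\le\log\cot\frac{\pi p}4\le\log\frac4{\pi p}.$$
The density of $\sigma_b$ is at least $\sqrt a/(\pi z^{3/2})$ on $[a,b]$, and $x(y^2)\ge y/\sqrt{1+y^2/4}$. Hence
$$r\ge u(b)\ge\frac{2\sqrt a}\pi\int_{\sqrt a}^{\sqrt b}\frac{dy}{y\sqrt{1+y^2/4}}=\frac{2}{\pi\bar\kappa}\Big(\operatorname{arsinh}(2\bar\kappa)-\operatorname{arsinh}\frac2{\sqrt b}\Big).$$
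Since $\operatorname{arsinh}(2\bar\kappa)\ge\log(4\bar\kappa)$, the lower bound follows. It extends to $p=1$ because $r$ is nondecreasing in $p$.

The asymptotic form follows from the two bounds, $r>0$, and $\kappa-1\le\bar\kappa\le\kappa$. ∎

### B.2 Proof of Corollaries 1 & 2

Theorem 1 gives $\mathcal E_T\ge e^{-2(u(b)+pv(b))T}$ for every $b$, which is the lower bound of Corollary 1.

For the upper bound, take $0<p'<p$. Fix one realization of the pairs for the parameter $p'$ on which the first claim of Lemma 4 holds and $N_T/T\to p'$. Use it as a deterministic schedule, with $\alpha_t=1$ and $\rho_t=1/Z_t$. For large $T$ it satisfies $N_T\le pT$, and $\Delta_T\le M_{0,T}^2\Delta_0$ on all of $\mathcal Q_{\mu,\beta}$. Hence
$$\limsup_T\frac1T\log\mathcal E_T(\kappa,p)\le-2r(\kappa,p')\le-\frac{2p'}{p}\,r(\kappa,p),$$
where the last inequality follows from (3). Letting $p'\uparrow p$ proves Corollary 1.

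For Corollary 2, Corollary 1 with $p=1$ shows that any rule needs $T\ge\log(1/\delta)/(2r(\kappa,1))$. It also shows that $(1+p+o(1))\log(1/\delta)/(2r(\kappa,p))$ propagations suffice as $\delta\to0$. Take $p=1/\log\kappa$ and apply Proposition 1. ∎

## Appendix C. Proof of Theorems 3 & 4

### C.1 Proof of Theorem 3

Let $\psi=\arccos\sqrt p\in(0,\pi/2)$, so that $q\in(\frac12,1)$ and $q(\pi-\psi)=\pi/2$. Let $U\sim\mathrm{Beta}(q,1-q)$. We first show that
$$\Psi(y):=\mathbb E\log|1-ye^{i\psi}/U|\ge0\qquad\text{for all }y>0.\tag{11}$$

The moments of $U$ are $\mathbb EU^k=q(q+1)\cdots(q+k-1)/k!$. The binomial series and analytic continuation give
$$\mathbb E(1-U/\zeta)^{-1}=(1-1/\zeta)^{-q}\qquad(\zeta\in\mathbb C\setminus[0,1]).$$
Taking $\zeta=ye^{i\psi}$, we obtain
$$y\Psi'(y)=\operatorname{Re}\big(1+y^{-1}e^{i(\pi-\psi)}\big)^{-q}>0,$$
because the base has argument in $(0,\pi-\psi)$. For $y\le1$ we have $\sin\psi\le|1-ye^{i\psi}/U|\le1+1/U$. Dominated convergence gives $\Psi(0+)=0$, which proves (11).

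Now build the instance (8) from the law of $z=a/U$ in place of $\sigma_b$. Here $R=\rho_t$ is deterministic. Applying the argument of Lemma 1 to all indices gives a deterministic $s_t$ that is valid whenever $X_t=1$. By independence of the trials and exactness of the quadrature up to degree $4T$,
$$\begin{aligned}\mathbb E\Delta_T&\ge\mathbb E_U\prod_{t<T}\Big[(1-p_t)(1-\lambda)^2+p_t(1-\lambda-s_t\lambda^2)^2\Big]\\&=\mathbb E_U\Big[e^{-2Tx(z)}\prod_{t<T}\big(1-2p_ts_tz+p_ts_t^2z^2\big)\Big].\end{aligned}$$

A factor in the last product is at least $1$ if $s_t\le0$ or $p_t=0$. Otherwise, since $\sqrt{p_t}\le\cos\psi$, it is at least $|1-\sqrt{p_t}\,s_tze^{i\psi}|^2$. By (11), the logarithm of every factor has nonnegative mean. Jensen's inequality gives
$$\mathbb E\Delta_T\ge\exp\big(-2T\,\mathbb Ex(a/U)\big).$$

Concavity of $\operatorname{arsinh}$ gives $x(a/U)\le x(a)U^{-1/2}$. Finally, $\mathbb EU^{-1/2}=C(p)$ and $e^{-x(a)}=1-1/\kappa$. ∎

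### C.2 Proof of Theorem 4

Write $\ell=\log(4N+3)>1$.

**(a)** Let $d_k=2\sin\frac{(2k-1)\pi}{8T}$ for $1\le k\le2T$. Since $\cosh x(z)=1+z/2$, factoring the Chebyshev polynomial of degree $2T$ gives
$$\prod_{k=1}^{2T}\Big(1+\frac z{d_k^2}\Big)=\cosh(2Tx(z))\le(1-\lambda)^{-2T}.\tag{12}$$
Put $n=2N+1<2T$, and define
$$E(y)=\prod_{k=1}^n\Big(1+\frac{iy}{d_k}\Big),\qquad\Phi(y)=\sum_{k=1}^n\arctan\frac y{d_k},\qquad S=\sum_{k=1}^n\frac1{d_k}.$$
Then $E=|E|e^{i\Phi}$ on the real line. On $[0,\infty)$, the phase $\Phi$ increases from $0$ toward $(N+\frac12)\pi$. For $1\le j\le N$, let $y_j>0$ solve $\Phi(y_j)=j\pi$. The radii of the theorem are $1/y_j^2$, or $1/(\beta y_j^2)$ for general $\beta$.

The odd polynomial $\operatorname{Im}E$ has degree $2N+1$, roots $0,\pm y_j$, and linear coefficient $S$. Hence
$$\operatorname{Im}E(y)=Sy\prod_{j=1}^N(1-y^2/y_j^2).$$
For $0<\lambda<1$, put $y=\sqrt z\ge\lambda$. By (2), the multiplier after $T$ iterations is
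$$P(\lambda)=(1-\lambda)^T\,|E(y)|\,\frac{\sin\Phi(y)}{Sy}.$$
By (12), $(1-\lambda)^T|E(y)|\le1$. Also $|\sin\Phi(y)|\le\min\{Sy,1\}$. Thus $|P(\lambda)|\le\min\{1,1/(S\lambda)\}$, and $\lambda P(\lambda)^2\le1/S$. By continuity, the last bound holds on $[0,1]$.

Diagonalizing the Hessian now gives $\|g_T\|^2\le2\Delta_0/S$. The claim follows from
$$S\ge\frac{4T}\pi\sum_{k=1}^n\frac1{2k-1}\ge\frac{2T}\pi\log(2n+1)=\frac{2T\ell}\pi.$$

**(b)** Choose $\kappa$ with $\bar\kappa=5T\ell$, so that $\kappa\le\bar\kappa+1\le6T\ell$. Choose $b$ with $B=2+5N\ell$. Then $B\le(4N+3)^2$, so $\log B\le2\ell$. By (10),
$$u(b)T+v(b)N\le\frac{2(2+2\ell)}{5\pi\ell}+\frac{2N}{1+5N\ell}\le\frac8{5\pi}+\frac25<1.$$
On the instance of Theorem 1, every run with $N_T\le N$ therefore has $\Delta_t\ge e^{-2}\Delta_0$ for all $t\le T$. The PL inequality gives
$$\|g_t\|^2\ge\frac{2\Delta_t}\kappa\ge\frac{\Delta_0}{3e^2\,T\ell}\ge\frac{\Delta_0}{23\,T\ell}.\qquad∎$$
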